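# When do two asymmetric losses have the same optimal estimator in a locally asymptotically mixed normal experiment?

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a locally asymptotically mixed normal experiment, the optimal estimator under an asymmetric loss has a bias that is a function of the random information. We show that this function determines the loss up to a factor unless it extends holomorphically to the right half-plane, and that this half-plane is sharp. Among losses with exponential-polynomial tails, we find all pairs with a common optimal estimator.

## 1. Introduction

In the local asymptotic minimax theory of Hájek [6], one estimator is optimal for all symmetric bowl-shaped losses at once. Jeganathan [8] developed the corresponding theory for locally asymptotically mixed normal (LAMN) experiments. Under an asymmetric loss the estimator has to be shifted. Takagi [14] found the shift in the locally asymptotically normal case, where it is a single number. Bhattacharya and Basu [3] treated LAMN experiments, where the standardized shift is a function $\beta_0(W)$ of the random information $W$. For the LINEX loss

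$$l(y)=e^{ay}-ay-1$$

one has $\beta_0(w)=-a/(2\sqrt w)$, and for the loss $C_1y_++C_2y_-$ the function $\beta_0$ is constant.

A number says little about a loss, but a function may say much more. We ask whether $\beta_0$ determines the loss, that is, whether two non-proportional losses can have the same optimal estimator. The answer depends on complex values of the information.

- If $\beta_0$ has no holomorphic extension to $\operatorname{Re}w>0$, it determines the loss among all losses (Theorem 3.1).
- There is a partial converse (Theorem 3.2). For example, $y^4+4\kappa y^3+6y^2$ is determined when $|\kappa|>0.779\ldots$ and is not determined when $|\kappa|<0.779\ldots$.
- Suppose that two non-proportional losses have exponential-polynomial tails, with no restriction on a bounded interval. If they share $\beta_0$, then $\beta_0(w)=\alpha w^{1/2}+\gamma w^{-1/2}$ or $\beta_0(w)=\beta+\gamma w^{-1/2}$, and we list the losses concerned (Theorem 3.3).

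Related questions arise in forecasting. Christoffersen and Diebold [4] showed that the optimal bias in a conditionally normal model is a function of the conditional variance. Elliott, Komunjer and Timmermann [5] recovered the loss within a parametric family. Lieli and Stinchcombe [9] and Lieli, Stinchcombe and Grolmusz [10] studied nonparametric recovery from rich families of forecast distributions. Here the loss is nonparametric and only a normal variance varies.

The closest mathematical work concerns the recovery of a signal from the zeros of its Gaussian smoothings. Yuille and Poggio [15] treated almost all polynomial signals. Allen and Kon [1] recovered an exponentially decaying signal from the full zero sets of its smoothed second derivative. The moment argument at the end of the proof of Theorem 3.3 follows their idea of using the roots of Hermite polynomials. Their theorem does not cover our problem, in which the smoothed measure changes sign only once and uniqueness can fail.

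Complex zeros of solutions of the heat equation are studied in [7, 11]. The splitting of a multiple zero along Hermite roots is classical (see [2]). Our main new tool, Lemma 3.2, shows that a complex zero cannot escape to infinity before it branches. Schur's irreducibility theorem then shows that one branch point determines the solution.

Section 2 gives the assumptions and two families of examples. Section 3 contains the results and their proofs. Section 4 discusses what remains open.

## 2. Preliminaries

Let the experiments $\{P_{\theta,n}\}$ be LAMN at $\theta_0\in\mathbb R$. Thus, for each real $h$, under $P_{\theta_0,n}$,

$$\log\frac{dP_{\theta_0+\delta_nh,n}}{dP_{\theta_0,n}}=hZ_n-\tfrac12h^2W_n+o_P(1),\qquad (Z_n,W_n)\Rightarrow(Z,W),\tag{2.1}$$

where $Z=W^{1/2}G$, $W>0$, and $G\sim N(0,1)$ is independent of $W$.

A *loss* is a function $l:\mathbb R\to[0,\infty)$ with the following properties.

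**A1** $l$ is non-increasing on $(-\infty,0]$, non-decreasing on $[0,\infty)$ and continuous at $0$, with $l(0)=0$.

**A2** $l$ does not vanish identically on either half-line.

**A3** $\int l(y)e^{-cy^2}dy<\infty$ for every $c>0$.

Losses that differ only at their jumps are regarded as equal. The next assumption is made only where stated.

**A4** Near each of $+\infty$ and $-\infty$, $l$ equals a finite sum of terms $cy^ke^{ay}$, with $a,c$ real and $k\ge0$ an integer.

Let $\mu=dl$ be the Stieltjes measure of $l$. It is positive on $(0,\infty)$ and negative on $(-\infty,0)$. Write $\phi_t$ for the $N(0,t)$ density, and put

$$F(z,w)=\int e^{zy-wy^2/2}\mu(dy),\qquad u(x,t)=\int\phi_t(x-y)\mu(dy)=\phi_t(x)F(x/t,1/t).\tag{2.2}$$

The function $u$ is holomorphic on $\mathbb C\times\{\operatorname{Re}t>0\}$, satisfies $u_t=\frac12u_{xx}$, and determines $\mu$. For real arguments it equals $\partial_xEl(x+\sqrt tG)$.

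For $w>0$ and real $z$ we have $F_z>0$, and $F\to\pm\infty$ as $z\to\pm\infty$. So $F(\cdot,w)$ has exactly one real zero $z(w)$, which is real-analytic in $w$. The unique minimizer of $El(x+\sqrt tG)$ is $b(t)=tz(1/t)$. The *bias function* of [3] is

$$\beta_0(w)=w^{1/2}b(1/w)=w^{-1/2}z(w).$$

In the limit experiment, the optimal estimator $Z/W+W^{-1/2}\beta_0(W)$ has the constant risk

$$\mathcal B(l)=E\,r_l(W),\qquad r_l(w)=\min_xEl(x+w^{-1/2}G).$$

We shall use three further facts.

1. Replacing $\mu$ by $e^{\gamma y}\mu$ replaces $b(t)$ by $b(t)-\gamma t$. We call this *tilting*. It preserves A1–A4.

2. If $y_-<0<y_+$ lie in the support of $\mu$, then $y_-<b(t)<y_+$ for small $t$. Indeed, the positive part of $u(y_+,t)$ is at least $c\phi_t(y_+/2)$, while its negative part is $O(\phi_t(y_+))$. The argument at $y_-$ is the same.

3. Define the Hermite polynomials by $e^{\xi x-x^2/2}=\sum H_m(\xi)x^m/m!$. Their roots are simple. Schur [12, 13] proved that, for $m\ge3$, $H_m$ is irreducible over $\mathbb Q$ if $m$ is even, and $H_m(\xi)/\xi$ is irreducible if $m$ is odd. Consecutive Hermite polynomials have no common root, and the roots of $H_2$ are rational. Hence
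$$\text{a nonzero number is a root of at most one }H_m.\tag{2.3}$$

**Example 2.1** (Tilted symmetric losses). Let $\mathcal S(\alpha,\gamma)$ consist of the losses for which $e^{\gamma y}\mu(dy)$ is antisymmetric about $\alpha$. Then $F(\gamma+\alpha w,w)=0$, so $b(t)=\alpha+\gamma t$. The LINEX loss belongs to $\mathcal S(0,-a/2)$. Taking two atoms at $\alpha\pm q$, with $q>|\alpha|$, shows that each family contains infinitely many non-proportional losses.

**Example 2.2** (Tilted power losses). Put $I_k(\xi)=\int_0^\infty y^ke^{\xi y-y^2/2}dy$. For $\beta\neq0$, let $\mathcal P(\beta,\gamma)$ consist of the absolutely continuous losses with

$$l'(y)=e^{-\gamma y}\operatorname{sgn}(y)\sum_{k=0}^m\frac{c_k|y|^k}{I_k(\beta\operatorname{sgn}y)}$$

for some $m$ and real $c_0,\dots,c_m$. Each term contributes zero to $F(\gamma+\beta\sqrt w,w)$, so $b(t)=\beta\sqrt t+\gamma t$. The case $m=0$, $\gamma=0$ gives the losses $C_1y_++C_2y_-$ with $C_1\ne C_2$.

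## 3. Main results

A *solution* on a domain $\Omega\subset\mathbb C$ is a holomorphic function on $\mathbb C\times\Omega$ satisfying $u_t=\frac12u_{xx}$. A *branch* of $u$ is a holomorphic function $q$ on a subdomain with $u(q(t),t)=0$. We also allow $\Omega$ to lie in an $s$-plane, with $t=-s$ or $t=e^{2s}$ as the local time coordinate.

**Lemma 3.1.** *Let $u\not\equiv0$ be a solution on $\Omega$.*

*(i) Let $J\subset\Omega$ be an open arc ending at $t_0\in\Omega$. Let $q$ be continuous on $J$, have a finite limit at $t_0$, and satisfy $u(q(t),t)=0$. Then either $q$ agrees near $t_0$ with a branch defined in a full neighbourhood of $t_0$, or every solution vanishing on the graph of $q$ is a multiple of $u$.*

*(ii) Two branches of $u$ that agree at a point agree near that point.*

*Proof.* Translate so that $t_0=0$ and $q\to0$. Since $\partial_t^ku=2^{-k}\partial_x^{2k}u$, the function $u(\cdot,0)$ is not identically zero. Write $u(x,0)=ax^m+\cdots$ with $a\ne0$. The coefficient of $x^jt^k$ in $u$ vanishes when $j+2k<m$. Therefore

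$$\epsilon^{-m}u(\epsilon\xi,-\epsilon^2)$$

is holomorphic at $\epsilon=0$, where it equals $aH_m(\xi)$.

The implicit function theorem gives holomorphic zeros $\xi_1(\epsilon),\dots,\xi_m(\epsilon)$ starting at the $m$ distinct roots of $H_m$. By Rouché's theorem, the numbers $\epsilon\xi_j(\epsilon)$ are all the zeros of $u(\cdot,-\epsilon^2)$ near $0$. Choose $\epsilon=\sqrt{-t}$ continuously on $J$. Near the end of $J$, continuity gives $q=\epsilon\xi_j(\epsilon)$ for one fixed $j$.

If $\xi_j(0)=0$, the symmetry $(\xi,\epsilon)\mapsto(-\xi,-\epsilon)$ shows that $\xi_j$ is odd. Then $\epsilon\xi_j(\epsilon)$ is holomorphic in $t$, which is the first alternative.

Otherwise $\lim q/\epsilon$ is a nonzero root of $H_m$. Let $v\not\equiv0$ be any solution vanishing on the graph, and let $m'$ be the order of $v(\cdot,0)$ at $0$. The same limit is a root of $H_{m'}$, so $m'=m$ by (2.3). Choose $c$ to cancel the coefficient of $x^m$ in $(v-cu)(x,0)$. The solution $v-cu$ vanishes on the graph and does not have order $m$, so it is identically zero.

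For (ii), a branch through $(0,0)$ has $q/\epsilon\to0$, and at most one $j$ has $\xi_j(0)=0$. □

**Lemma 3.2.** *Let $u\not\equiv0$ be a solution on a neighbourhood of $|t|\le1$. Put*

$$M(r)=\max_{|t|\le r}\max\{|u(0,t)|,|u_x(0,t)|\},\qquad N=\log\frac{M(1)}{M(1/36)}.$$

*If $q$ is a branch on $|t|<d$, where $d\le1$, then, for an absolute constant $C$,*

$$|q'(0)|\le Cd^{-1/2}\bigl(1+|q(0)|+\sqrt N\bigr).$$

*Proof.* We find two complex lines on which $u$ has no zero. The branch must avoid both, and this bounds its derivative. We may assume $d\le1/432$.

*Step 1.* Let $g$ be a solution on the unit disc with $|g(x,0)|\le e^{K|x|^2}$, where $K\ge1$. Cauchy's inequality gives $|\partial_x^ng(0,0)|\le n!(2eK/n)^{n/2}$. We have $(2k-1)!!\le k^k$ and $(2k+1)!!\le(2k+1)^k$. So the coefficients of $t^k$ in $g(0,t)$ and $g_x(0,t)$ have moduli at most $(eK)^k$ and $(2eK)^{k+1/2}$. Hence

$$|g(0,t)-g(0,0)|<1\ \ \text{for }|t|\le\tfrac1{6K},\qquad |g_x(0,t)|\le2\sqrt{2eK}\ \ \text{for }|t|\le\tfrac1{12K}.\tag{3.1}$$

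*Step 2.* Put $f=u(\cdot,0)$. Cauchy's inequality in $t$ bounds $|f^{(2k)}(0)|$ and $|f^{(2k+1)}(0)|$ by $2^kk!M(1)$. Thus

$$|f(x)|\le M(1)(1+|x|)e^{|x|^2}\le2M(1)e^{2|x|^2}.$$

Let $|f(x)|e^{-3|x|^2}$ attain its maximum $S$ at $x_*$. Applying (3.1) to $u/S$ gives $M(1/36)\le9S\le18M(1)e^{-|x_*|^2}$. Hence $|x_*|^2\le N+3$.

Put $x_0=q(0)$. For $K\ge12$, let $x_K$ maximize $|f(x)|e^{-K|x-x_0|^2}$, and let $r_K=|x_K-x_0|$. Since $f(x_0)=0$, we have $r_K>0$. Comparing $x_{12}$ with $x_*$ gives

$$3|x_{12}|^2-12r_{12}^2\ge-12|x_*-x_0|^2.$$

As $|x_{12}|^2\le2r_{12}^2+2|x_0|^2$, it follows that

$$r_{12}\le3(|x_0|+|x_*|).\tag{3.2}$$

The function $\psi(s)=\log\max_{|x-x_0|=e^s}|f(x)|$ is convex, and $\psi(s)-Ke^{2s}$ is maximal at $\log r_K$. So $\psi$ is differentiable there, with derivative $2Kr_K^2$. Adding the maximality inequalities for two values of $K$ shows that $r_K$ is non-increasing. By convexity,

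$$Kr_K^2\ \text{ is non-increasing in }K.\tag{3.3}$$

*Step 3.* Put $p_K=2K\overline{(x_K-x_0)}$ and

$$g(y,t)=e^{-p_Ky+p_K^2t/2}\,u(x_K+y-p_Kt,t)/f(x_K).$$

This is a solution with $g(0,0)=1$, and the choice of $x_K$ gives $|g(y,0)|\le e^{K|y|^2}$. By (3.1), $u(L_K(t),t)\ne0$ for $|t|\le1/(6K)$, where $L_K(t)=x_K-p_Kt$.

Take $K=1/(36d)$ and $r=r_K$. By (3.3), $r_{4K}\le r/2$. For $|t|<d$ we have $|p_Kt|\le r/18$ and $|p_{4K}t|\le r/9$, so $|L_K-L_{4K}|\ge r/3$. Since $d<1/(24K)$, the function

$$\varphi=\frac{q-L_{4K}}{L_K-L_{4K}}$$

is holomorphic on $|t|<d$ and omits $0$ and $1$. Also $|\varphi(0)|\le1$. Schottky's theorem bounds $\varphi$ on $|t|\le d/2$ by an absolute constant, so $|\varphi'(0)|\le C/d$. Therefore $|q'(0)|\le Cr/d$. Finally, (3.3) gives $r\le r_{12}\sqrt{432d}$, and (3.2) completes the proof. □

**Lemma 3.3.** *Let $u$ and $v$ be linearly independent solutions on a simply connected domain $\Omega$. Every common branch of $u$ and $v$ extends holomorphically to $\Omega$.*

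*Proof.* Let $q$ be a common branch near $s_0$. Suppose that its Taylor series has radius of convergence $\rho<\operatorname{dist}(s_0,\partial\Omega)$.

Apply Lemma 3.2 at each point $s$ of the disc of convergence. Use the variables $x/\epsilon$ and $(t-t(s))/\epsilon^2$, with $\epsilon$ fixed and small. The quantity $N$ is continuous in $s$ on the closed disc, so it is bounded. We obtain

$$|q'(s)|\le C(\rho-|s-s_0|)^{-1/2}(1+|q(s)|).$$

The singular factor is integrable along radii. By Gronwall's inequality, $q$ has a finite radial limit at every boundary point. The second alternative of Lemma 3.1(i) is excluded by $v$, so $q$ extends across every boundary point. This contradicts the definition of $\rho$.

Thus every common branch converges on the largest disc in $\Omega$ about its centre. It can therefore be continued along every path in $\Omega$, and the monodromy theorem applies. □

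**Theorem 3.1.** *If two non-proportional losses have the same bias function $\beta_0$, then $\beta_0$ extends holomorphically to $\operatorname{Re}w>0$.*

*Proof.* The two functions $u$ in (2.2) are linearly independent solutions on $\operatorname{Re}t>0$, with common branch $b$. Apply Lemma 3.3. □

**Theorem 3.2.** *Let $l$ be a loss with $|\mu|(dy)\ge e^{-C|y|}dy$ for large $|y|$. Suppose that $z(w)=w^{1/2}\beta_0(w)$ extends to a bounded holomorphic function on $\operatorname{Re}w>-2\eta$, for some $\eta>0$. Then infinitely many non-proportional losses have the bias function $\beta_0$.*

*Proof.* Fix a large $R$. Put $g(w)=e^{-R^2w/2}(w+2\eta)^{-2}$ and

$$k(y)=\frac1{2\pi i}\int_{c-i\infty}^{c+i\infty}g(w)e^{-z(w)y+wy^2/2}dw.$$

The integral is real and does not depend on $c\ge-\eta$. Letting $c\to\infty$ shows that $k=0$ on $[-R,R]$. Taking $c=-\eta$ gives $|k(y)|\le C'e^{C'|y|-\eta y^2/2}$. Put $\nu(dy)=\operatorname{sgn}(y)k(y)dy$. For all small $\epsilon$, the measure $\mu+\epsilon\nu$ is then the Stieltjes measure of a loss.

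Fix $w_1>0$, and write $\zeta=z(w_1)-z(w)$ and $\omega=w_1-w$. For $\operatorname{Re}w=0$,

$$\int\operatorname{sgn}(y)e^{\zeta y-\omega y^2/2}dy=2\sum_{j\ge0}\frac{\zeta^{2j+1}}{(2j+1)!!\,\omega^{j+1}}.\tag{3.4}$$

Both $\zeta$ and $\zeta/\omega$ are bounded and holomorphic on $\operatorname{Re}w\ge0$. Hence so is the right side of (3.4). Apply Fubini's theorem with $c=0$, and then move the contour to $+\infty$. This gives

$$\int e^{z(w_1)y-w_1y^2/2}\nu(dy)=0.$$

So the new losses have the bias function $\beta_0$.

The $\zeta$-derivative of (3.4) is $2/\omega$ plus a bounded holomorphic function. The same calculation therefore gives $\int ye^{z(w_1)y-w_1y^2/2}\nu(dy)=2g(w_1)\ne0$. Thus $\nu\ne0$. The new losses are distinct and agree with $l$ on $[-R,R]$, so they are not proportional. □

**Theorem 3.3.** *Two non-proportional losses satisfying A4 have the same bias function if and only if both belong to one family $\mathcal S(\alpha,\gamma)$ or both belong to one family $\mathcal P(\beta,\gamma)$.*

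*Proof.* Sufficiency was shown in Section 2. Suppose that the bias functions agree, and write $t=\sigma^2$ and $\sigma=e^s$. The following arguments apply to each of the two losses.

*Step 1: $Q(s)=b(e^{2s})$ is entire and of exponential type.* By A4, $\mu$ is a compactly supported measure plus a finite combination of the densities $y^ke^{ay}1_{\{\pm y>0\}}$. For $k=0$, such a density contributes

$$e^{ax+a^2\sigma^2/2}\,\Phi\bigl(\pm(x/\sigma+a\sigma)\bigr)$$

to $u$, where $\Phi$ is the normal distribution function. Differentiation in $a$ gives the other values of $k$. The function $\Phi$ is entire, with $|\Phi(\zeta)|\le Ce^{|\zeta|^2}$. So $U(x,s)=u(x,e^{2s})$ extends to $\mathbb C^2$, has period $2\pi i$ in $s$, and satisfies

$$|U(0,s)|+|U_x(0,s)|\le\exp(Ce^{2|s|}).$$

By Lemma 3.3, $Q$ is entire.

For $s_0\in\mathbb C$, apply Lemma 3.2 with $d=1$ to the solution

$$(x,\tau)\mapsto U\bigl(\tfrac12e^{s_0}x,\ s_0+\tfrac12\log(1+\tau/4)\bigr).$$

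Here $\log M(1)\le Ce^{2|s_0|}$. The image of $|\tau|\le1/36$ contains a disc $|s-s_0|\le c$, with $c\in(0,1)$ absolute. One of $U(0,\cdot)$ and $U_x(0,\cdot)$ is not identically zero; call it $g$. Apply the three circles theorem about $s_0$, with radii $c$, $|s_0|+1$ and $2|s_0|+2$. The middle disc contains the unit disc, so

$$\log\max_{|s-s_0|\le c}|g|\ge-Ce^{7|s_0|}.$$

Hence $N\le Ce^{7|s_0|}$ and $|Q'(s_0)|\le C(|Q(s_0)|+e^{5|s_0|})$. Gronwall's inequality shows that $Q$ has exponential type.

*Step 2: the form of $b$.* The function $Q(s+2\pi i)$ is also a branch of $U$. By Lemma 3.1(ii), $Q(s+2\pi i)-Q(s)$ is identically zero or has no zero. By Hadamard's factorization theorem it equals $ce^{\lambda s}$, possibly with $c=0$.

Subtract from $Q$ a suitable multiple of $e^{\lambda s}$ if $\lambda\notin\mathbb Z$, or of $se^{\lambda s}$ if $\lambda\in\mathbb Z$. What remains is $2\pi i$-periodic and of exponential type, so it is a Laurent polynomial $P$ in $e^s$. Thus

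$$b(\sigma^2)=P(\sigma)+c'\sigma^\lambda\quad(\lambda\notin\mathbb Z),\qquad\text{or}\qquad b(\sigma^2)=P(\sigma)+c'\sigma^\lambda\log\sigma\quad(\lambda\in\mathbb Z).\tag{3.5}$$

Since $b$ is real, linear independence of these functions forces $\lambda$ to be real when $c'\ne0$. By Fact 2, $b$ is bounded as $\sigma\downarrow0$. So $P$ is a polynomial, and $\lambda>0$ when $c'\ne0$.

*Step 3: behaviour as $\sigma\to+\infty$.* By A4, $|l'(y)|\sim C_\pm|y|^{m_\pm}e^{a_\pm y}$ as $y\to\pm\infty$, unless $l$ is eventually constant on that side. In that event put $a_+=-\infty$ or $a_-=+\infty$, respectively. There are three cases.

(a) $a_+<a_-$. On $(-a_-,-a_+)$ the function $F(z,0)$ is finite and increases from $-\infty$ to $+\infty$. Tilt so that its zero is $0$. Then $|\mu|$ has an exponential moment, and $F(0,w)=O(w)$. Also $F_z$ is bounded away from zero for $|z|\le1$, $0<w\le1$. Hence $z(w)=O(w)$ and $b=O(1)$.

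(b) $a_+>a_-$. Tilt so that $a_\pm=\pm a$ with $a>0$. By Laplace's method, the positive and negative parts of $F(z,w)$ have exact orders $w^{-m_\pm-1/2}e^{(a\pm z)^2/(2w)}$ as $w\downarrow0$, uniformly for $|z|\le a/2$. Their ratio has exact order $w^{m_--m_+}e^{2az/w}$. Hence $b=z(w)/w=O(\log\sigma)$.

(c) $a_+=a_-$. Tilt so that both are $0$. Then $\mu$ is the sum of the density $\pm\sum_{k\le m_\pm}p_k^\pm|y|^k$ on $\pm y>0$ and a measure $\mu_0$ whose total variation has an exponential moment. Therefore

$$F(\xi/\sigma,\sigma^{-2})=\sum_k\sigma^{k+1}\bigl[p_k^+I_k(\xi)-p_k^-I_k(-\xi)\bigr]+\int e^{\xi y/\sigma-y^2/(2\sigma^2)}\mu_0(dy).\tag{3.6}$$

The last integral has modulus at most $e^{\xi^2/2}\|\mu_0\|$. The zero of (3.6) is $\xi=b/\sigma$.

If $m_+=m_-$, the leading bracket has a simple real zero $\beta$. Then $b=\beta\sigma+O(1)$.

If $m_+>m_-$, then (3.6) is eventually positive for each fixed $\xi$, so $b/\sigma\to-\infty$. Now take $\xi=-K\sqrt{\log\sigma}$. The positive half-line contributes $O(\sigma^{m_++1})$ to $F$. The interval $[\sigma(\xi-1),\sigma\xi]$ contributes at most $-c\sigma^{1+K^2/2}$. Taking $K$ large shows that $b/\sigma=O(\sqrt{\log\sigma})$. But by (3.5), if $b/\sigma$ is unbounded then it grows at least like $\log\sigma$. So this case is impossible, and so is $m_+<m_-$.

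Undoing the tilt, we have $b=\gamma\sigma^2+\beta\sigma+O(\log\sigma)$ in all cases, with $\beta=0$ except in case (c). Comparison with (3.5) gives

$$b(\sigma^2)=\alpha+\beta\sigma+\gamma\sigma^2.$$

*Step 4: the losses.* If $\beta=0$, then $\int e^{-w(y-\alpha)^2/2}e^{\gamma y}\mu(dy)=0$ for all $w>0$. Uniqueness for Laplace transforms gives $l\in\mathcal S(\alpha,\gamma)$.

If $\beta\ne0$, we are in case (c). Translate the tilted measure by $-\alpha$. It still has a decomposition as in (c), and the corresponding expression (3.6) vanishes at $\xi=\beta$ for all $\sigma$. The integral in (3.6) is bounded. So every bracket vanishes, and hence the integral vanishes too. Differentiating it in $1/\sigma$ at $0$ gives

$$H_k(\beta)\int y^k\mu_0(dy)=0,\qquad k\ge0.$$

By (2.3), $\mu_0$ has at most one nonzero moment, and its order is at least $2$. The Fourier transform of $\mu_0$ is analytic in a strip, so it is a multiple of the corresponding monomial. It is also bounded on $\mathbb R$, so $\mu_0=0$.

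The support of $\mu$ is now all of $\mathbb R$, and Fact 2 gives $\alpha=b(0+)=0$. The vanishing of the brackets says that $l\in\mathcal P(\beta,\gamma)$. The parameters are determined by $b$, so they are the same for both losses. □

We now turn to sequences of estimators. Put $l_A=\min(l,A)$ and $S_n=\delta_n^{-1}(T_n-\theta_0)$, and define

$$\mathcal R_l(T)=\lim_{A\to\infty}\lim_{c\to\infty}\limsup_{n\to\infty}\sup_{|h|\le c}E_{\theta_0+\delta_nh}\,l_A(S_n-h).$$

Omitting the truncation can only increase this risk.

**Theorem 3.4.** *Assume (2.1), and suppose that the support of $W$ has an accumulation point in $(0,\infty)$. Let $l_1$ and $l_2$ be losses with different bias functions and with $\mathcal B(l_1),\mathcal B(l_2)<\infty$. Then every sequence of estimators satisfies*

$$\mathcal R_{l_1}(T)+\mathcal R_{l_2}(T)\ge\mathcal B(l_1+l_2)>\mathcal B(l_1)+\mathcal B(l_2).$$

*In particular, if one sequence attains the finite bounds for two non-proportional losses, then the conclusion of Theorem 3.1 holds. If both losses satisfy A4, they lie in one of the families of Theorem 3.3.*

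*Proof.* The inequality $\mathcal R_l\ge\mathcal B(l)$ is the bound of [3]. We give the standard Bayes argument, since our assumptions differ.

For $M>0$, the function

$$\Psi(z,w)=\inf_s\int_{-c}^cl_A(s-h)\min(e^{hz-h^2w/2},M)\,dh$$

is bounded and continuous. Truncate the likelihood ratios at $M$ and average over $h$. By (2.1), the upper limit in $n$ of the maximal risk is at least $E\Psi(Z,W)/(2c)$. Let $M\to\infty$ and put $x=Z/W$. The lower bound becomes

$$\frac1{2c}E\int\inf_s\int_{-c}^cl_A(s-h)\phi_{1/W}(x-h)\,dh\,dx\ \ge\ Er_{l_A}(W)-\frac A{2c}\int_{-c}^cP(|x+W^{-1/2}G|>c)\,dx.$$

The last term tends to $0$ as $c\to\infty$. The functions $x\mapsto El_A(x+w^{-1/2}G)$ are continuous on the compact set $[-\infty,\infty]$ and increase with $A$. Their minima therefore increase to $r_l(w)$. This proves $\mathcal R_l\ge\mathcal B(l)$.

Apply this to $l_1+l_2$, using $(l_1+l_2)_A\le(l_1)_A+(l_2)_A$. This gives the first inequality. By uniqueness of minimizers, $r_{l_1+l_2}>r_{l_1}+r_{l_2}$ on the open set where the bias functions differ. By analyticity this set meets the support of $W$, which gives the second. □

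**Example 3.1** (A threshold for quartic losses). Let $l(y)=y^4+4\kappa y^3+6y^2$ with $0<\kappa^2\le4/3$. This loss is convex when $\kappa^2\le1$. Put $X=b+\kappa$ and $T=t+1-\kappa^2$. The equation $u(b,t)=0$ becomes

$$X^3+3TX+2\kappa^3-3\kappa=0.$$

Multiple roots occur only at $T=-\rho$ and $T=\rho e^{\pm i\pi/3}$, where $4\rho^3=\kappa^2(3-2\kappa^2)^2$.

For large $T$, the real root is $T^{-1}$ times a power series in $T^{-3}$. By Liouville's theorem this series is singular at one of the three points, and by symmetry it is singular at all three. Two of them lie in $\operatorname{Re}t>0$ exactly when

$$\kappa^2(3-2\kappa^2)^2>32(1-\kappa^2)^3,\qquad\text{that is,}\qquad|\kappa|>\kappa_0=0.779\ldots$$

In this range Theorem 3.1 shows that only multiples of $l$ have the same optimal estimator.

If $|\kappa|<\kappa_0$, all three points lie in $\operatorname{Re}t<0$. Then $b$ is holomorphic near the closed right half-plane, including $\infty$, and $b(0)=0$. So $z(w)=wb(1/w)$ satisfies the hypothesis of Theorem 3.2, and infinitely many non-proportional losses share the estimator. Since $b$ is bounded and not constant, this also shows that Theorem 3.3 needs A4 for both losses.

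**Example 3.2** (Truncated LINEX loss). Here the support of $\mu$ is a bounded interval with $0$ in its interior, so the loss lies in no family $\mathcal P$. Membership of $\mathcal S(\alpha,\gamma)$ would force $\alpha=0$ by Fact 2, but the interval is not symmetric about $0$. So, unlike the LINEX loss itself, a truncated LINEX loss shares its optimal estimator with no loss satisfying A4 other than its own multiples.

## 4. Concluding remarks

The results depend on the randomness of the information. Suppose that $W$ takes finitely many values and $\mu$ has infinite support. A bounded non-constant $\psi$ can then be chosen to satisfy the finitely many linear equations under which $(1+\epsilon\psi)\mu$ gives the same estimator.

The three lemmas do not use the sign pattern of $\mu$. They also give a one-curve counterpart of the theorem of Allen and Kon: *if the heat evolutions of two linearly independent compactly supported signed measures vanish on the same real-analytic arc $x=b(t)$, then the arc is straight.*

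To see this, note that the two functions $F$ are entire solutions with time $-w$. So $z(w)=wb(1/w)$ is entire by Lemma 3.3. Suppose that the supports lie in $[-A,A]$, and apply Lemma 3.2 to $F(Rx,w_0-R^2t)$. As $R\to\infty$ we have $\limsup\sqrt N/R\le A$. Hence $|z'(w_0)|\le CA$ for every $w_0$. By Liouville's theorem $z$ is affine, and so is $b$.

Two questions remain open. (1) For losses with arbitrary tails, Theorems 3.1 and 3.2 leave a gap, which includes the boundary case $|\kappa|=\kappa_0$ of Example 3.1. (2) For a vector parameter the bias is a function of the information matrix, and our one-dimensional arguments do not apply directly.

## References

[1] Allen, B. and Kon, M. (2014). The Marr conjecture and uniqueness of wavelet transforms. arXiv:1401.0542.

[2] Angenent, S. (1988). The zero set of a solution of a parabolic equation. *J. Reine Angew. Math.* **390**, 79–96.

[3] Bhattacharya, D. and Basu, A. K. (2006). Local asymptotic minimax risk bounds in a locally asymptotically mixture of normal experiments under asymmetric loss. *IMS Lecture Notes Monogr. Ser.* **49**. arXiv:math/0611187.

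[4] Christoffersen, P. F. and Diebold, F. X. (1997). Optimal prediction under asymmetric loss. *Econometric Theory* **13**, 808–817.

[5] Elliott, G., Komunjer, I. and Timmermann, A. (2005). Estimation and testing of forecast rationality under flexible loss. *Rev. Econom. Stud.* **72**, 1107–1125.

[6] Hájek, J. (1972). Local asymptotic minimax and admissibility in estimation. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.* **1**, 175–194.

[7] Hall, B., Ho, C.-W., Jalowy, J. and Kabluchko, Z. (2023). The heat flow, GAF, and $SL(2;\mathbb R)$. arXiv:2304.06665.

[8] Jeganathan, P. (1983). Some asymptotic properties of risk functions when the limit of the experiment is mixed normal. *Sankhyā Ser. A* **45**, 66–87.

[9] Lieli, R. P. and Stinchcombe, M. B. (2013). On the recoverability of forecasters' preferences. *Econometric Theory* **29**, 517–544.

[10] Lieli, R. P., Stinchcombe, M. B. and Grolmusz, V. M. (2019). Unrestricted and controlled identification of loss functions: possibility and impossibility results. *Int. J. Forecasting* **35**, 878–890.

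[11] Papanicolaou, V. G., Kallitsi, E. and Smyrlis, G. (2019). Analytic solutions of the heat equation. arXiv:1906.02233.

[12] Schur, I. (1929). Einige Sätze über Primzahlen mit Anwendungen auf Irreduzibilitätsfragen, II. *Sitzungsber. Preuss. Akad. Wiss. Phys.-Math. Kl.*, 370–391.

[13] Schur, I. (1931). Affektlose Gleichungen in der Theorie der Laguerreschen und Hermiteschen Polynome. *J. Reine Angew. Math.* **165**, 52–58.

[14] Takagi, Y. (1994). Local asymptotic minimax risk bounds for asymmetric loss functions. *Ann. Statist.* **22**, 39–48.

[15] Yuille, A. L. and Poggio, T. (1985). Fingerprints theorems for zero crossings. *J. Opt. Soc. Amer. A* **2**, 683–692.
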